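# Convergence of map seeking circuits: a counterexample and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gedeon and Arathorn stated that, for a generic correspondence array and an explicit range of step sizes, the map-seeking circuit converges from an open and dense set of initial conditions either to zero or to a vector with one positive weight in each layer. We show that this statement is false. With sixteen layers it fails for an open set of arrays and an open set of small initial weights. We then recover the conclusion, for every nonnegative array with distinct entries, in two settings. If the layers are updated in turn, it holds for all step sizes. If they are updated synchronously, as in the original circuit, it holds once the steps are small enough, with a bound that is uniform on compact subsets of an open set of full measure. One short volume argument proves both results.

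**Key words:** Map seeking circuits, dynamical systems, volume preserving maps, piecewise linear maps.

## 1 Introduction

The map-seeking circuit of Arathorn [1] looks for a composition of transformations that carries one pattern to another. In object recognition, for instance, the factors may be a translation, a rotation and a scaling. The candidates for each factor form a *layer*, and every candidate has a weight. The circuit repeatedly lowers the weights of candidates that match poorly. It gives an answer if one candidate survives in each layer, or if all weights vanish.

The main theorem of Gedeon and Arathorn [5] asserts that generically one of these two outcomes occurs. Their argument uses a Lyapunov function, an eigenvalue analysis at the remaining fixed points, stable manifolds, and a study of preimages under a noninvertible map. We know of no other proof. Constrained optimization variants of the algorithm are analyzed by Harker, Vogel and Gedeon [6].

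We do not prove that theorem at its stated strength, because it is false. We give an explicit counterexample, and we prove that the conclusion becomes true after a change in either the order of the updates or the condition on the step size. The proof of the corrected theorem needs no linearization and no stable manifolds.

## 2 Results

We use the model of [5]. There are $L\ge2$ layers, and layer $\ell$ consists of linear maps $T^{(\ell)}_1,\dots,T^{(\ell)}_{n_\ell}$. Two patterns $I$ and $M$ determine the *correspondence array*
$$c(i_1,\dots,i_L)=\langle T^{(L)}_{i_L}\cdots T^{(1)}_{i_1}I,\,M\rangle ,$$
which we assume to be nonnegative. Every array arises in this way. Indeed, take the words $(i_1,\dots,i_k)$, $0\le k\le L$, as an orthonormal basis. Let $T_i^{(\ell)}$ append $i$ to words of length $\ell-1$ and annihilate the others, let $I$ be the empty word, and let $M$ have coefficients $c$ on the words of length $L$.

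Let $n=\sum_\ell n_\ell$. The weights $\mathbf x=(\mathbf x^{(1)},\dots,\mathbf x^{(L)})$ lie in
$$\Delta=\Big\{\mathbf x\in\mathbb R^n \;\Big|\; \mathbf x\ge0,\ \sum_i x_i^{(\ell)}\le n_\ell \text{ for all }\ell\Big\}.$$
For a set $\Omega$ of coordinates, $\mathbb R^\Omega$ is the corresponding coordinate subspace, $\pi_\Omega$ is the projection onto it, and $\Delta_\Omega=\Delta\cap\mathbb R^\Omega$ is a *face*. In particular, $\Delta$ is a face. Inequalities and positive parts $\mathbf y^+$ are taken coordinatewise.

The correspondence function, the *matches* and the best match of a layer are
$$f(\mathbf x)=\sum c(i_1,\dots,i_L)\,x^{(1)}_{i_1}\cdots x^{(L)}_{i_L},\qquad g_i^{(\ell)}=\frac{\partial f}{\partial x_i^{(\ell)}},\qquad K^{(\ell)}=\max_i g_i^{(\ell)} .$$
Fix step sizes $\kappa^{(\ell)}>0$ and a threshold $\epsilon>0$. Layer $\ell$ is updated by
$$x_i^{(\ell)}\mapsto\begin{cases}\Big(x_i^{(\ell)}-\kappa^{(\ell)}\big(1-g_i^{(\ell)}(\mathbf x)/K^{(\ell)}(\mathbf x)\big)\Big)^+&\text{if }K^{(\ell)}(\mathbf x)\ge\epsilon,\\[2pt] 0&\text{otherwise.}\end{cases}\tag{1}$$
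The *synchronous circuit*, which is the system of [5], updates all layers at once. The *sequential circuit* updates layers $1,\dots,L$ in turn, each time using the current weights. We call $\mathbf x\in\Delta$ *pure* if it has exactly one positive weight in each layer.

Let $c_{min}$ and $c_{max}$ be the smallest nonzero entry and the largest entry of $c$. Theorem 2.1 of [5] assumes that
$$\kappa^{(\ell)}\le(c_{min}/c_{max})^2\quad\text{for all }\ell. \tag{2}$$
It asserts that, for an open and dense set of arrays, the synchronous circuit converges to zero or to a pure vector from an open and dense subset of $\Delta$. Theorem 3.1 of [5] adds density in certain faces. Our first result contradicts both statements.

**Theorem 2.1** *Let $L=16$ and $n_\ell=2$ for all $\ell$. Fix any $\epsilon>0$ and any $\kappa^{(\ell)}\in(0,1)$. There are a nonempty open set $\mathcal A$ of positive arrays satisfying (2) and a nonempty open set $V\subset\Delta$ with the following property. For every array in $\mathcal A$, every orbit of the synchronous circuit that starts in $V$ converges to a point at which all 32 weights are positive.*

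The second result is the corrected convergence theorem.

**Theorem 2.2** *Let $c$ be nonnegative with pairwise distinct entries, and fix any $\epsilon>0$ and $\kappa^{(\ell)}>0$. There is a set $G$, open in $\Delta$ and of full measure (hence dense) in every face, with the following properties.*

**(a)** *Every orbit of the sequential circuit that starts in $G$ converges to zero or to a pure vector.*

**(b)** *For every compact $Q\subset G$ there is $h_0>0$ such that, for $0<h<h_0$, every orbit of the synchronous circuit with step sizes $h\kappa^{(\ell)}$ that starts in $Q$ converges to zero or to a pure vector.*

Arrays with distinct entries form an open and dense set. Thus (a) gives the whole conclusion of [5] for the sequential circuit, without (2). Part (b) keeps the original algorithm. It implies that, in each face, the measure of the set of initial conditions for which that algorithm gives no answer tends to zero with $h$.

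We now describe the ideas and their sources. At a fixed point where a layer has two positive weights, their matches are tied, so (1) is in general not differentiable. The proof of [5, Lemma 3.10] passes to a subsequence on which the indices of the best matches are constant, and then works with the derivative of that one branch. An orbit, however, can cycle through several branches. In the model behind Theorem 2.1 there are four, each with the eigenvalue $7$, and their product has spectral radius $0.8^4$. That a fixed point of a piecewise smooth map can behave very differently from its branches is well known. See Simpson [7], whose Theorem 3.3 is close to our Lemma 3.2.

Theorem 2.2 rests on the fact that the matches of a layer do not depend on its own weights. If the weights are allowed to become negative, this gives a volume preserving system. Using volume preservation to rule out mixed equilibria is an established method in game dynamics; see Eshel and Akin [3]. The closest argument known to us is that of Flokas et al. [4], who also work in an unconstrained space lying over the constrained one. Bailey, Gidel and Piliouras [2] use volume preservation of alternating updates to prove recurrence. Here we combine these ideas with the monotonicity of the weights.

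## 3 Proof of the main results

Sections 3.1–3.3 contain the counterexample. Sections 3.4–3.6 prove Theorem 2.2 and can be read independently. We write $\|\cdot\|$ for the maximum norm and its operator norm.

### 3.1 A piecewise linear model

Divide the coordinates of $\mathbb R^{16}$ into four groups of four, indexed by $j\in\mathbb Z/4$. In group $j$ let $\tau_j,a_j,b_j,d_j$ be the coefficients in the orthonormal basis
$$\tfrac12(1,1,1,1),\quad\tfrac12(1,1,-1,-1),\quad\tfrac12(1,-1,1,-1),\quad\tfrac12(1,-1,-1,1).$$
Put $\gamma=7/\sqrt8$ and define a linear map $H:(\tau,a,b,d)\mapsto(\hat\tau,\hat a,\hat b,\hat d)$ by
$$\begin{aligned}
\hat\tau_j&=-2\tau_j+0.9(\tau_{j-1}+\tau_{j+1})+0.255\,\tau_{j+2},\\
\hat a_j&=6a_j+\gamma d_{j+2},\\
\hat b_j&=-b_j+2d_{j+2},\\
\hat d_j&=-3d_j+\gamma a_{j+2}+2b_{j+2}.
\end{aligned}$$
All decimals are exact. The map $H$ is symmetric, and in the standard basis each of its diagonal entries is $\frac14(-2+6-1-3)=0$. Let
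$$\Psi(\mathbf v)=\mathbf v+H\mathbf v^+,$$
with the positive part taken in the standard basis. The variables $\tau$ will produce a sign pattern of period four, and this pattern will annihilate the other variables.

**Lemma 3.1** *There is a vector $\mathbf e\neq0$ near which $\Psi^4$ coincides with a linear map $J$ satisfying $J\mathbf e=\lambda\mathbf e$, where $\lambda=0.8^4$. This eigenvalue is simple, and all other eigenvalues of $J$ have smaller modulus.*

**Proof.** Let $P_k$ be the projection onto groups $k$ and $k+1$. Set $J_k=\mathrm{Id}+HP_k$ and $J=J_3J_2J_1J_0$. The shift $R$ that moves each group $j$ to group $j+1$ commutes with $H$ and $\Psi$. Since $J_k=R^kJ_0R^{-k}$, we have $J=(R^{-1}J_0)^4$. Every $J_k$ preserves the space of the variables $\tau$ and each of the four spaces with variables $(a_j,b_j,d_{j+2})$.

On the first space $R^{-1}J_0$ is the matrix $N$ below. We let $\mathbf e$ have the displayed $\tau$ coordinates and $a=b=d=0$:
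$$N=\begin{pmatrix}0.9&-1&0&0\\0.255&0.9&1&0\\0.9&0.255&0&1\\-1&0.9&0&0\end{pmatrix},\qquad \mathbf e=\begin{pmatrix}1\\0.1\\-0.265\\-1.1375\end{pmatrix}.$$
Then $N\mathbf e=0.8\,\mathbf e$. The standard coordinates of $\mathbf e$ are positive in groups $0,1$ and negative in groups $2,3$, so $\Psi(\mathbf e)=J_0\mathbf e=0.8R\mathbf e$. Hence $\Psi^k(\mathbf e)=0.8^kR^k\mathbf e$, and $\Psi=J_k$ near this point. It follows that $\Psi^4=J$ near $\mathbf e$.

The characteristic polynomial of $N$ is
$$\mu^4-1.8\mu^3+0.81\mu^2+0.2295\mu-0.19=(\mu-0.8)(\mu^3-\mu^2+0.01\mu+0.2375).$$
The cubic is positive for $\mu\ge0$, because $\mu^2-\mu^3\le4/27$ there. It is increasing for $\mu\le0$ and changes sign between $-0.5$ and $-0.4$. So it has one real root, in that interval, and two conjugate roots of squared modulus less than $0.2375/0.4<0.8^2$.

It remains to consider a triple $(a,b,d)=(a_j,b_j,d_{j+2})$. On it $J_k$ acts as
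$$\begin{aligned}\alpha(a,b,d)&=(7a,\ 0,\ d+\gamma a+2b)&&\text{for }k=j-1,\ j,\\ \beta(a,b,d)&=(a+\gamma d,\ b+2d,\ -2d)&&\text{for }k=j+1,\ j+2.\end{aligned}$$
A cyclic permutation of the factors does not change the eigenvalues of a product, so it suffices to study $\beta^2\alpha^2$. With $\theta=d+2b+8\gamma a$ we have $\alpha^2(a,b,d)=(49a,0,\theta)$ and $\beta^2(a,b,d)=(a-\gamma d,\,b-2d,\,4d)$. Since $8\gamma^2=49$,
$$\beta^2\alpha^2(a,b,d)=\big(-\gamma(d+2b),\ -2\theta,\ 4\theta\big).$$
This map sends $\mathbb R^3$ into the plane $d+2b=0$, that plane into the line $a=d+2b=0$, and that line to zero. The remaining twelve eigenvalues of $J$ therefore vanish. □

### 3.2 Perturbed orbits of the model

**Lemma 3.2** *There are a nonempty open cone $U\subset\mathbb R^{16}$ and constants $\delta,B>0$ with the following property. Every finite sequence with $\mathbf v(0)\in U$ and*
$$\|\mathbf v(k+1)-\Psi(\mathbf v(k))\|\le\delta\|\mathbf v(k)\|\tag{3}$$
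*at each step satisfies $\sum_k\|\mathbf v(k)\|\le B\|\mathbf v(0)\|$.*

**Proof.** By Lemma 3.1, $\mathbb R\mathbf e$ has a $J$-invariant complement $W$ with a norm $\|\cdot\|_*$ such that $\|J\mathbf z\|_*\le\lambda'\|\mathbf z\|_*$ for some $\lambda'<\lambda$. Let
$$U=\{t\mathbf e+\mathbf z\mid \mathbf z\in W,\ \|\mathbf z\|_*<\rho t\}.$$
Since $\Psi$ is positively homogeneous, we can fix $\rho>0$ so that $\Psi^4=J$ on $U$. On $U$ the coefficient $t$ is comparable to the norm.

Write $\mathbf v(0)=t\mathbf e+\mathbf z$ and let $\delta\le1$. As $\Psi$ is Lipschitz, (3) gives $\mathbf v(k)=O(t)$ for $k\le4$ and $\mathbf v(4)=J\mathbf v(0)+O(\delta t)$. Thus $\mathbf v(4)=t'\mathbf e+\mathbf z'$ with
$$t'=(\lambda+O(\delta))\,t,\qquad\|\mathbf z'\|_*\le(\lambda'\rho+O(\delta))\,t.$$
For small $\delta$ we obtain $\mathbf v(4)\in U$ and $t'\le t/2$. Repeating this step bounds the sum by a geometric series. □

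### 3.3 Proof of Theorem 2.1

We build a circuit whose orbits satisfy (3). We choose first a small $\eta>0$ and then a large $\Lambda>0$. The constants in $O(\cdot)$ depend on neither.

Write positive weights in the form
$$x_1^{(\ell)}=\eta\kappa^{(\ell)}\sigma_\ell\,p_\ell,\qquad x_2^{(\ell)}=\eta\kappa^{(\ell)}\sigma_\ell\,(1-p_\ell),\qquad \sigma_\ell>0,\quad 0<p_\ell<1.$$
Arrays correspond bijectively and affinely to polynomials $E(\mathbf p)$ of degree at most one in each variable. The entries of the array are the values of $\Lambda(1+\eta E)$ at the vertices of $[0,1]^{16}$, where $p_\ell=1$ stands for $i_\ell=1$ and $p_\ell=0$ for $i_\ell=2$. By multilinearity, the two matches of layer $\ell$ are
$$\Lambda\Big(\prod_{r\ne\ell}\eta\kappa^{(r)}\sigma_r\Big)\big(1+\eta E|_{p_\ell=1}\big)\quad\text{and}\quad\Lambda\Big(\prod_{r\ne\ell}\eta\kappa^{(r)}\sigma_r\Big)\big(1+\eta E|_{p_\ell=0}\big).\tag{4}$$

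Let $\mathbf 1=(1,\dots,1)$, $\mathbf p^*=(1-\eta)\mathbf 1$ and $\mathbf v=\nabla E(\mathbf p)$. Define
$$\nu(\mathbf x)=\max\big(\|\mathbf p-\mathbf p^*\|,\ \|\boldsymbol\sigma-\mathbf 1\|,\ \|\mathbf v\|\big).$$
Pick $\mathbf v_0\in U$ with $\|\mathbf v_0\|<\eta^2$, and let
$$E_0(\mathbf p)=\langle\mathbf v_0,\mathbf p-\mathbf p^*\rangle+\tfrac12\langle\mathbf p-\mathbf p^*,H(\mathbf p-\mathbf p^*)\rangle .$$
This polynomial has degree at most one in each variable, because $H$ has zero diagonal. On the cube $|E_0|<B_0$, with $B_0$ independent of $\eta$. Consider the pairs $(E,\mathbf x)$ such that
$$|E|<B_0\ \text{ and }\ \|D^2E-H\|<\eta\ \text{ on }[0,1]^{16},\qquad \nu(\mathbf x)<\eta^2,\qquad\mathbf v\in U.\tag{5}$$
These conditions are open, and they hold for $E=E_0$, $\mathbf p=\mathbf p^*$, $\boldsymbol\sigma=\mathbf 1$. They therefore hold on a product $\mathcal A\times V$ of nonempty open sets of arrays and states. We have $c_{min}/c_{max}\ge(1-\eta B_0)/(1+\eta B_0)$ on $\mathcal A$. So for small $\eta$ these arrays are positive and satisfy (2), and $V\subset\Delta$.

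Fix an array in $\mathcal A$ and consider one step from any state with $\nu(\mathbf x)\le\eta/10$. Primes denote values after the step. For small $\eta$, both weights of layer $\ell$ are at least $\kappa^{(\ell)}\eta^2/2$, and
$$m_\ell:=1+\eta\max\big(E|_{p_\ell=1},E|_{p_\ell=0}\big)=1+O(\eta)$$
is at least $1/2$. By (4), we can choose $\Lambda$ so that $K^{(\ell)}\ge\epsilon$ at all such states.

Now $v_\ell=E|_{p_\ell=1}-E|_{p_\ell=0}$. Thus (1) lowers only the second weight if $v_\ell\ge0$, and only the first if $v_\ell<0$. The decrement is $\eta\kappa^{(\ell)}|v_\ell|/m_\ell\le\kappa^{(\ell)}\eta^2/5$, so both weights stay positive. In our coordinates the step is
$$\sigma_\ell'=\sigma_\ell-\frac{|v_\ell|}{m_\ell},\qquad p'_\ell-p_\ell=\frac{v_\ell}{m_\ell\sigma'_\ell}\cdot\begin{cases}p_\ell&\text{if }v_\ell\ge0,\\1-p_\ell&\text{if }v_\ell<0.\end{cases}$$
Since $p_\ell$, $m_\ell$ and $\sigma'_\ell$ are all $1+O(\eta)$, we get $\mathbf p'-\mathbf p=\mathbf v^++O(\eta\|\mathbf v\|)$. Integrating $D^2E$ from $\mathbf p$ to $\mathbf p'$ and using (5) gives
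$$\mathbf v'=\mathbf v+H\mathbf v^++O(\eta\|\mathbf v\|).$$
Hence, for small $\eta$, the step satisfies (3), and it moves each of $\mathbf p$ and $\boldsymbol\sigma$ by at most $2\|\mathbf v\|$.

Finally, let $\mathbf x(0)\in V$, and suppose that $\nu(\mathbf x(j))\le\eta/10$ for all $j<k$. Lemma 3.2 gives $\sum_{j\le k}\|\mathbf v(j)\|\le B\eta^2$. Therefore
$$\nu(\mathbf x(k))\le(1+2B)\eta^2\le\eta/10,$$
provided $\eta\le1/(10+20B)$. By induction this bound holds for all $k$. Every weight is nonincreasing and stays at least $\kappa^{(\ell)}\eta^2/2$, so it has a positive limit. □

### 3.4 A volume preserving extension

We turn to Theorem 2.2. For $\mathbf y\in\mathbb R^n$ define
$$w_i^{(\ell)}(\mathbf y)=\kappa^{(\ell)}\left(1-\frac{g_i^{(\ell)}(\mathbf y^+)}{\max(\epsilon,K^{(\ell)}(\mathbf y^+))}\right).$$
The field $\mathbf w$ is nonnegative, bounded and locally Lipschitz. It depends only on $\mathbf y^+$, and $\mathbf w^{(\ell)}$ does not depend on $\mathbf y^{(\ell)}$.

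We treat the two parts of the theorem together by letting $\varphi$ be, respectively,

**(a)** the composition, for $\ell=1,\dots,L$ in turn, of the maps $\mathbf y^{(\ell)}\mapsto\mathbf y^{(\ell)}-\mathbf w^{(\ell)}(\mathbf y)$;

**(b)** the time-one map of the differential equation $\dot{\mathbf y}=-\mathbf w(\mathbf y)$.

Let $\varphi_\Omega$ be the map of $\mathbb R^\Omega$ constructed in the same way from $\pi_\Omega\mathbf w$. None of these maps increases any coordinate. A nonpositive coordinate therefore stays nonpositive and has no further influence on $\mathbf w$, so
$$\pi_\Omega\varphi^k(\mathbf y)=\varphi_\Omega^k(\pi_\Omega\mathbf y)\quad\text{whenever }\mathbf y\le0\text{ outside }\Omega.\tag{6}$$

**Lemma 3.3** *Each $\varphi_\Omega$ is a homeomorphism of $\mathbb R^\Omega$ that preserves Lebesgue measure.*

**Proof.** In case (a), each factor translates one layer by a continuous function of the other layers, and Fubini's theorem applies. In case (b), the field has zero divergence, and Liouville's theorem applies. The lack of smoothness is harmless: mollifications of the field are smooth, uniformly bounded and divergence free, and their time-one maps converge locally uniformly to $\varphi_\Omega$. So $\int\psi\circ\varphi_\Omega=\int\psi$ for every continuous $\psi$ of compact support. □

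### 3.5 The exceptional set

Let $D\subset\mathbb R^n$ be the set of vectors with at most one nonnegative coordinate in each layer. It is open, and $\varphi(D)\subset D$. Hence
$$G=\{\mathbf x\in\Delta\mid\varphi^k(\mathbf x)\in D\text{ for some }k\ge0\}$$
is open in $\Delta$. We also define the set of *ties*
$$Z=\{\mathbf u\in\Delta\mid g_i^{(\ell)}(\mathbf u)=g_j^{(\ell)}(\mathbf u)\ge\epsilon\text{ for some }\ell\text{ and some }i\ne j\}.$$

**Lemma 3.4** *The set $Z$ does not contain $\mathbf 0$ and has measure zero in every face. If $\mathbf x\in\Delta\setminus G$, then $\varphi^k(\mathbf x)^+$ converges to a point of $Z$.*

**Proof.** Fix $\Omega$, $\ell$ and $i\neq j$. If $\Omega$ contains no coordinate of some layer other than $\ell$, then $g_i^{(\ell)}=0<\epsilon$ on $\mathbb R^\Omega$. Otherwise $g_i^{(\ell)}-g_j^{(\ell)}$ is a nonzero polynomial on $\mathbb R^\Omega$, since the entries of $c$ are distinct. This proves the first statement.

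If $\mathbf x\notin G$, then by monotonicity two fixed coordinates $i\ne j$ of some layer $\ell$ stay nonnegative forever. The positive part of the state decreases to a limit $\mathbf u$, along the intermediate steps or times as well, so $\mathbf w$ tends to $\mathbf w(\mathbf u)$. Since our two coordinates do not tend to $-\infty$, we must have $w_i^{(\ell)}(\mathbf u)=w_j^{(\ell)}(\mathbf u)=0$. Thus $\mathbf u\in Z$. □

**Lemma 3.5** *The set $G$ has full measure in every face.*

**Proof.** For a set $\Theta$ of coordinates, let $A_\Theta$ consist of the points whose forward $\varphi_\Theta$-orbit lies in $\Delta_\Theta$ and converges to a point of $Z$. This is a bounded Borel set, it is empty if $\Theta=\emptyset$, and $\varphi_\Theta(A_\Theta)\subset A_\Theta$. Write $|\mathbf x|$ for the sum of the coordinates. By Lemma 3.3, $\varphi_\Theta(A_\Theta)$ differs from $A_\Theta$ by a null set, and
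$$\int_{A_\Theta}|\varphi_\Theta(\mathbf x)|\,d\mathbf x=\int_{\varphi_\Theta(A_\Theta)}|\mathbf x|\,d\mathbf x=\int_{A_\Theta}|\mathbf x|\,d\mathbf x .$$
Since $\varphi_\Theta(\mathbf x)\le\mathbf x$, almost every point of $A_\Theta$ is fixed, and so lies in $Z$. By Lemma 3.4, $A_\Theta$ is null in $\mathbb R^\Theta$.

Now let $\mathbf x\in\Delta_\Omega\setminus G$. From some $k$ on, the set $\Theta\subset\Omega$ of positive coordinates of $\varphi^k(\mathbf x)$ is constant. By (6) and Lemma 3.4, $\pi_\Theta\varphi_\Omega^k(\mathbf x)\in A_\Theta$. Therefore
$$\Delta_\Omega\setminus G\subset\bigcup_{k\ge0}\ \bigcup_{\Theta\subset\Omega}\varphi_\Omega^{-k}\big(A_\Theta\times\mathbb R^{\Omega\setminus\Theta}\big).$$
By Lemma 3.3, this is a countable union of null sets. □

### 3.6 Proof of Theorem 2.2

Call the orbit of $\mathbf x$ under $\varphi$ in case (a), or under $\mathbf y\mapsto\mathbf y-h\mathbf w(\mathbf y)$ in case (b), its *extended orbit*.

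We first check that the extended orbit enters $D$. In case (a) this is the definition of $G$. In case (b), compactness gives a $k$ such that $\varphi^k(Q)$ is a compact subset of the open set $D$. The extended orbit is Euler's method for $\dot{\mathbf y}=-\mathbf w(\mathbf y)$. Its term of index $\lceil k/h\rceil$ tends to $\varphi^k(\mathbf x)$ uniformly on $Q$ as $h\to0$, and so lies in $D$ for all $h$ below some $h_0$.

We now return to the circuit. If the second alternative in (1) is ever used, one layer becomes zero and stays zero. The matches of all other layers then vanish, and the circuit reaches $\mathbf 0$.

Otherwise, the identity $(y-w)^+=(y^+-w)^+$ for $w\ge0$ shows that the orbit of the circuit is the positive part of the extended orbit. It therefore decreases to a limit $\mathbf u$ with at most one positive weight in each layer. By continuity $K^{(\ell)}(\mathbf u)\ge\epsilon$ for all $\ell$, so no layer of $\mathbf u$ is zero. Hence $\mathbf u$ is pure.

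By Lemma 3.5, the intersection of the two sets $G$ obtained in cases (a) and (b) has all the required properties. □

## 4 Discussion

A bound on the step sizes in terms of $c_{min}/c_{max}$ does not control the size of the steps relative to the weights. Multiplying the array by a large constant leaves that ratio unchanged, but lets very small weights pass the threshold. Synchronous updates can then overshoot in a cycle that draws an open set of states toward a tie. Sequential updates cannot do this when the entries of the array are distinct, because their extension preserves volume at every step size.

The counterexample uses sixteen layers and small initial weights. It does not contradict the numerical experience reported in [5], where the example has four layers and the weights start near one. We have not determined the least number of layers for which the statement of [5] fails. Nor do we know whether, for a generic array and a fixed threshold, every sufficiently small step size gives synchronous convergence to zero or a pure vector on a dense subset of $\Delta$.
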